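# IID Randomness as Randomness under One Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vovk, Gammerman and Saunders decomposed the iid deficiency of a finite sequence into the deficiency of its bag of elements and its permutation deficiency. Their theorem concerns the iid model as a whole and does not provide a distribution under which the sequence is random. We show that on effectively locally compact sample spaces, such as $\mathbb N$ and $\mathbb R^d$, the decomposition holds with a single distribution in place of the model. We also find the loss when local compactness fails. Under effective versions of the topological hypotheses, the worst-case loss for length $n$ is $\log n+O(1)$ if repeatedly removing the locally compact part exhausts the space in finitely many steps. Otherwise, eg in Hilbert space, it is $n\log e-\frac12\log n+O(1)$. Relative to a suitable oracle, every separable metric space falls under one of these three cases.

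## 1 INTRODUCTION

The statement that a sequence $z=(z_1,\dots,z_n)$ looks iid can mean two things:

- $z$ passes all effective tests that are valid under every iid distribution, so that its *iid deficiency* $d_{\rm iid}(z)$ is small;
- there is a distribution $P$ such that $z$ passes all effective tests of $P^n$, including those that use $P$, so that its *uniform deficiency* $d_P(z)$ is small.

The second property implies the first. The central structural result of Vovk, Gammerman and Saunders [13] (1999), their Theorem 3, is about the first:
$$d^{\rm L}_{\rm iid}(z)=^+\delta+d^{\rm L}_{\rm exch}(z\mid\delta),\qquad \delta=d^{\rm L}_{\rm iid}(\operatorname{conf}(z)).\tag{1}$$
Here $\operatorname{conf}(z)$ is the bag of elements of $z$, $d_{\rm exch}$ is the permutation deficiency, and $=^+$ is equality to within an additive constant. Remark 3 of [13] asks whether $d_{\rm iid}=^+\inf_Pd_P$ on non-compact sample spaces.

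This paper strengthens (1) and answers that question. On an effectively locally compact space we find, for each $z$, one distribution $P$ such that (1) remains true when both occurrences of $d_{\rm iid}$ are replaced by $d_P$. For two further types of spaces we show that this replacement has a cost, and we compute the cost to within an additive constant. In Hilbert space, for example, a sequence can have iid deficiency $0$ and yet have deficiency linear in $n$ under every iid distribution. For the alphabet $\mathbb N$ we also express $\delta$ through prefix complexity.

The closest earlier results need compactness. The equality of class deficiency and the infimum of uniform deficiencies for effectively compact classes goes back to Levin [5] (1973); see Bienvenu et al [1] (2011), Theorem 5.23. For binary sequences, Vovk [8] (1986) proved (1) and gave a complexity formula for $\delta$. The appendix to the later translation of [8] obtains both from a single estimated Bernoulli distribution.

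Subsequent work on (1) has gone in other directions. Vovk [9] (2019) gives a version without computability, and Vovk [10] (2025) states it for a variable finite alphabet that is supplied to the tests. Vovk [12] (2025) finds the exact factor $n^n/n!$ between the iid and exchangeability models. Nouretdinov et al [7] (2003) and Vovk [11] (2025) compare the two models as bases for prediction.

Non-compactness is known to obstruct the existence of neutral measures (Gács [3], 2005; Canel [2], 2026). The present problem behaves differently: the space $\mathbb N$ carries no neutral measure, but the answer for it is positive.

## 2 RANDOMNESS DEFICIENCIES

The sample space $Z$ is a computable metric space with metric $\rho$, not necessarily complete. We give $Z^n$ the maximum metric, and the set $\mathcal M(Z)$ of Borel probability measures on $Z$ the Prokhorov metric. Logarithms are binary. The signs $\le^+$ and $\le^\times$ denote inequality to within an additive constant and a constant factor. These constants never depend on $n$, $z$ or $P$.

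"Lsc" means semicomputable from below with values in $[0,\infty]$. A non-empty compact set $K\subseteq Z$ is *computably compact* if it comes with a computable sequence of its points and an algorithm that, given $\epsilon$, finds an initial segment of this sequence forming an $\epsilon$-net in $K$. We use three standard facts, each uniform in the indices involved (see Gács [3] and Hoyrup and Rojas [4], 2009).

1. An lsc function is the limit of an increasing computable sequence of nonnegative bounded Lipschitz functions, with computable bounds and Lipschitz constants.
2. The $P^n$-integral of a bounded computable function is computable in $P$.
3. If $K$ is computably compact and $u(z,P)$ is lsc, then $\inf_{P\in\mathcal M(K)}u(z,P)$ is lsc.

All tests are defined on sequences of every length $n\ge1$. Write $\bar f(z)$ for the average of $f$ over the $n!$ permutations of $z$.

- An *iid test* is an lsc function $f(z)$ with $\int f\,dP^n\le1$ for all $n$ and $P$.
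- A *uniform test* is an lsc function $u(z,P)$ with $\int u(z,P)\,P^n(dz)\le1$ for all $n$ and $P$.
- An *exchangeability test* is an lsc function $f(z\mid j)$, $j\in\mathbb Z$, with $\bar f(z\mid j)\le1$.

Let $T$, $U$ and $X$ be tests of these three kinds that are largest to within a constant factor. Each is bounded below by a positive constant. The averages $\bar T$ and $\bar U$ are the largest permutation-invariant tests of their kinds. The Levin deficiencies are
$$d^{\rm L}_{\rm iid}(z)=\log T(z),\qquad d^{\rm L}_P(z)=\log U(z,P),\qquad d^{\rm L}_{\rm exch}(z\mid j)=\log X(z\mid j),$$
$$d^{\rm L}_{\rm iid}(\operatorname{conf}(z))=\log\bar T(z),\qquad d^{\rm L}_P(\operatorname{conf}(z))=\log\bar U(z,P).$$
A deficiency used as a condition is rounded up to an integer.

A *Martin-Löf test* is an lsc function $t$ with values in $\{0,1,\dots,\infty\}$ such that $P^n\{t\ge m\}\le2^{-m}$ for all $n$, $m$ and $P$. The largest such test is $d^{\rm ML}_{\rm iid}$ if $t$ depends only on $z$, and $d^{\rm ML}_P$ if it may also depend on $P$. We have
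$$d^{\rm L}\le^+d^{\rm ML},\qquad d_{\rm iid}\le^+d_P,\qquad d^{\rm L}_{\rm iid}(\operatorname{conf}(z))\le^+d^{\rm L}_{\rm iid}(z),\qquad d^{\rm L}_P(\operatorname{conf}(z))\le^+d^{\rm L}_P(z).\tag{2}$$

Since $Z$ is general, we check that the largest tests exist. For $U$ and $X$ the usual *trimming* works. If $\phi_i\uparrow f$ as in Fact 1, replace $f$ by $\sup_i\phi_i\mathbf 1\{I\phi_i<2\}$, where $I$ is the $P^n$-integral or the permutation average. The result has $I$-value at most $2$ and equals $f$ wherever $If\le1$. A weighted sum of all trimmed functions is a largest test.

For $T$ we use the following lemma in place of trimming, applying it to a dense sequence in $Z$. Its other use will be to extend a test from a subspace to all of $Z$.

**Lemma 1** *Given $n$, an lsc function $f$ on $Z^n$, and a computable sequence $x_1,x_2,\dots$ in $Z$ with closure $K$, one can effectively find an lsc function $f'$ such that:*

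- *$\int f'\,dP^n\le3$ for all $P\in\mathcal M(Z)$;*
- *if $\int f\,dP^n\le1$ for all $P$ concentrated on $K$, then $f'=f$ on $K^n$.*

**Proof** By Fact 1, write $f=\sum_{m\ge1}\psi_m$, where $\psi_m\ge0$ is computable, bounded and $L_m$-Lipschitz, with rational $L_m\ge1$. Put $S_i=\{x_1,\dots,x_i\}$. Call $i$ *approved* if
$$\max_{P\in\mathcal M(S_i)}\int(\psi_1+\dots+\psi_i)\,dP^n<2.$$
This is the maximum of a computable polynomial over a simplex, so approval is semidecidable. The functions
$$f_i(z)=\sum_{m\le i}\psi_m(z)\,\mathbf 1\{\rho(z_l,S_i)<2^{-m}/L_m\text{ for all }l\}$$
are lsc and increase with $i$. Let $f'$ be their supremum over the approved $i$, or $0$ if there are none.

Let $\pi:Z\to S_i$ be a Borel nearest-point map, applied to $z$ coordinatewise. The Lipschitz bounds give $f_i(z)\le\sum_{m\le i}\psi_m(\pi z)+1$. The image of $P^n$ under $\pi$ is an iid distribution on $S_i^n$. Hence $\int f_i\,dP^n\le3$ for approved $i$, and monotone convergence gives the first claim.

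Under the hypothesis of the second claim every $i$ is approved. At each point of $K^n$, each indicator is eventually $1$. ∎

To pass to Martin-Löf tests, suppose that $f_0,f_1,\dots$ are uniformly lsc and have integrals at most $3$ under all $P^n$. Then
$$t=\max\bigl(0,\ \sup\{m-4:f_m>2^{m-1}\}\bigr)\tag{3}$$
is a Martin-Löf test, because $\sum_{m\ge k+4}6\cdot2^{-m}\le2^{-k}$. For the $i$th candidate $t_i$, $i\ge1$, apply Lemma 1 or trimming to the functions $2^m\mathbf 1\{t_i\ge m\}$ and then use (3). This gives a test $t_i'$, with $t'_i\ge t_i-4$ whenever $t_i$ is itself a test. A largest test is $\max(0,\sup_i(t_i'-i))$.

## 3 DECOMPOSITION UNDER ONE DISTRIBUTION

The answer depends on how far $Z$ is from being locally compact. Put $Z_0=Z$, and let $Z_{k+1}$ be the set of points of $Z_k$ that have no compact neighbourhood in $Z_k$. These sets are closed; the construction is classical in topology. The *rank* of $Z$ is the least $r$ with $Z_r=\emptyset$, or $\infty$ if there is no such finite $r$. We need effective forms of the three possibilities: rank $1$, finite rank at least $2$, and infinite rank.

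An *escape system of depth* $s\le\infty$ consists of uniformly computable sequences of points $D_k$, for finite $k\le s$, and an algorithm. Given $k\ge1$, an index of a point $x\in D_k$, and a rational $\eta>0$, the algorithm outputs a computable function $h:Z\to[0,\infty)$ that is unbounded on $D_{k-1}\cap B(x,\eta)$.

- $Z$ has **type I** (is *effectively locally compact*) if there are a computable $h:Z\to[0,\infty)$ and uniformly computably compact sets $K_k\supseteq\{h<k\}$, $k\ge1$. Put $\gamma(n)=0$.
- $Z$ has **type II** if it has an escape system of depth $1$ and is covered by uniformly computably compact sets $C_1,C_2,\dots$ of bounded overlap. The latter means that there are uniformly effectively open sets $V_k\supseteq C_k$ and a number $r$ such that no point lies in more than $r$ of the $V_k$. Put $\gamma(n)=\log n$.
- $Z$ has **type III** if it has an escape system of infinite depth. Put $\gamma(n)=n\log e-\frac12\log n$.

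By Stirling's formula, in type III we have $\gamma(n)=^+\log(n^n/n!)$.

**Theorem 1** *Let $Z$ have type I, II or III.*

*(a) For every $z\in Z^n$ with $\delta=d^{\rm L}_{\rm iid}(\operatorname{conf}(z))<\infty$ there is $P\in\mathcal M(Z)$ such that both*
$$d^{\rm L}_P(\operatorname{conf}(z))\le^+\delta+\gamma(n)\qquad\text{and}\qquad d^{\rm L}_P(z)\le^+\delta+d^{\rm L}_{\rm exch}(z\mid\delta)+\gamma(n).$$

*(b) For every $z\in Z^n$, $\ \inf_Pd^{\rm ML}_P(z)\le^+d^{\rm ML}_{\rm iid}(z)+\gamma(n)$.*

*(c) In types II and III, for every $n$ there is $z\in Z^n$ with $d^{\rm ML}_{\rm iid}(z)<\infty$ such that, for all $P$,*
$$d^{\rm L}_P(\operatorname{conf}(z))\ge^+d^{\rm ML}_{\rm iid}(z)+\gamma(n).$$
*In type III we can have $d^{\rm ML}_{\rm iid}(z)=0$.*

Combining the theorem with (1) and (2) gives two corollaries.

**Corollary 1** *If $Z$ is effectively locally compact, then for every $z$ with $\delta<\infty$ there is $P$ such that $d^{\rm L}_P(\operatorname{conf}(z))=^+\delta$ and*
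$$d^{\rm L}_{\rm iid}(z)=^+d^{\rm L}_P(z)=^+d^{\rm L}_P(\operatorname{conf}(z))+d^{\rm L}_{\rm exch}\bigl(z\mid d^{\rm L}_P(\operatorname{conf}(z))\bigr).$$

**Corollary 2** *In each of the three types, for both Levin and Martin-Löf deficiency,*
$$\sup_z\Bigl(\inf_Pd_P(z)-d_{\rm iid}(z)\Bigr)=^+\gamma(n),$$
*where $z$ ranges over the elements of $Z^n$ with finite iid deficiency.*

In particular, $\gamma(n)$ cannot be reduced in any inequality of (a) or (b).

**Remark 1** The spaces $\mathbb N$ and $\mathbb R^d$, and their products with finite label sets, have type I.

The open upper half-plane with the origin added has type II. Cover it by the origin, with $V=Z$, and by the squares $[i2^k,(i+1)2^k]\times[2^k,2^{k+1}]$, $i,k\in\mathbb Z$. For each square let $V$ be the concentric open square that is $1.5$ times as wide. For the escape system let $D_1$ consist of the origin and $D_0$ of the rational points, and put $h(z)=1/\|z-(\eta/2,0)\|$.

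Baire space $\mathbb N^{\mathbb N}$ has type III. Let every $D_k$ list the eventually zero sequences, and let $h$ be a sufficiently remote coordinate.

Hilbert space $\ell^2$, with basis $(v_i)$, also has type III. Let every $D_k$ list the finitely supported rational vectors, and put
$$h(z)=\sum_ii\,\max\bigl(0,\ 1-4\|z-x-\tfrac\eta2v_i\|/\eta\bigr).$$
This function is computable, since a finitely supported $\eta/8$-approximation to $z$ bounds the indices of the non-zero terms.

**Remark 2** Theorem 4 of [13] shows that a sequence can pass all exchangeability tests and have iid deficiency $n\log e-\frac12\log n-O(1)$. In type III, part (c) places an equally large gap between the iid model and each one of its members.

## 4 FINDING THE DISTRIBUTION

### 4.1 FROM UNIFORM TESTS TO IID TESTS

On each compact subset, Levin's argument turns a uniform test into an iid test. The difficulty is to combine infinitely many such tests without giving them summable weights. The next lemma lets the data choose among them. The perturbation of size $1/n$ in its proof is the device of Remark 5 of [13] and of Vovk [11].

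**Lemma 2** *Suppose that $f\ge0$ is Borel and $\int f\,dP^n\le1$ for all $P$. Let $B\subseteq A\subseteq Z$ be Borel, and let $E$ be the event that all $z_l$ are in $A$ and some $z_l$ is in $B$. Then, for every $P$,*
$$\int f(z)\sum_{l=1}^n\mathbf 1_B(z_l)\,P^n(dz)\le enP(B),\qquad\int_Ef\,dP^n\le5P^n(E).$$

**Proof** We may assume $P(B)>0$. Put $R=P(\cdot\mid B)$ and $Q=(1-\frac1n)P+\frac1nR$. Expanding the product and using $(1-\frac1n)^{n-1}\ge1/e$ gives
$$Q^n\ge\frac1{en}\sum_{l=1}^nP^{l-1}\times R\times P^{n-l}.$$
Integrating $f$ gives the first inequality.

For the second, divide both sides by $P(A)^n$ and replace $P$ by $P(\cdot\mid A)$, so that $P(A)=1$. With $p=P(B)$, we have $\int_Ef\,dP^n\le\min(1,enp)$ and
$$P^n(E)\ge1-e^{-np}\ge(1-1/e)\min(1,np).$$
Finally, $e/(1-1/e)<5$. ∎

**Lemma 3** *Let $Z$ have type I, II or III. There are a constant $C$ and an algorithm that transforms every uniform test $u$ into an iid test $f$ with*
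$$\inf_Pu(z,P)\le C\,2^{\gamma(n)}f(z)\qquad\text{for all }z\in Z^n.$$

**Proof** In type I use the given sets $K_k$, and in type II put $K_k=C_1\cup\dots\cup C_k$. By Fact 3, the function $\inf_{P\in\mathcal M(K_k)}u(z,P)$ is lsc. Its integral is at most $1$ under $P^n$ for every $P\in\mathcal M(K_k)$. Lemma 1 therefore gives uniformly lsc functions $f_k$ such that
$$\int f_k\,dP^n\le3\ \text{ for all }P\in\mathcal M(Z),\qquad f_k\ge\inf_Pu(\cdot,P)\ \text{ on }K_k^n.$$

*Type I.* Let $E_k=\{z:k-2<\max_lh(z_l)<k\}$ and $f=\frac1{30}\sum_kf_k\mathbf 1_{E_k}$. This function is lsc. Lemma 2, with $A=\{h<k\}$ and $B=\{k-2<h<k\}$, gives $\int_{E_k}f_k\,dP^n\le15P^n(E_k)$. No sequence lies in more than two of the $E_k$, so $f$ is an iid test. Every $z$ lies in some $E_k$, and $E_k\subseteq K_k^n$. Hence $30f(z)\ge\inf_Pu(z,P)$.

*Type II.* Put
$$f(z)=\frac1{9rn}\sum_kf_k(z)\sum_{l=1}^n\mathbf 1_{V_k}(z_l).$$
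By Lemma 2, its integral is at most $\frac{3e}{9r}\sum_kP(V_k)\le1$. Given $z$, take the least $k$ with $z\in K_k^n$. Some $z_l$ lies in $C_k\subseteq V_k$, so $9rnf(z)\ge\inf_Pu(z,P)$.

*Type III.* We use the empirical distribution $P_z$ of $z$, as in Proposition 5 of Vovk [12]. The measure $P_z^n$ is the average of the point masses at $(z_{\sigma(1)},\dots,z_{\sigma(n)})$ over all $n^n$ maps $\sigma$. Keeping only the permutations gives $(n!/n^n)\bar u(z,P_z)\le1$. Thus the lsc function $f(z)=(n!/n^n)u(z,P_z)$ satisfies $\bar f\le1$ and is an iid test. It has the required property. ∎

Fix a computable integer function $g(n)\ge0$ with $g(n)\ge\gamma(n)+\log C$ and $g(n)=^+\gamma(n)$.

**Proof of Theorem 1(b)** Apply Lemma 3 to the uniform tests $2^m\mathbf 1\{d^{\rm ML}_P(z)\ge m\}$, obtaining uniformly lsc iid tests $f_m$. If $\inf_Pd^{\rm ML}_P(z)\ge k+g(n)$, then $f_{k+g(n)}(z)\ge2^k$. Construction (3), applied to the sequence $k\mapsto f_{k+g(n)}$, now gives $d^{\rm ML}_{\rm iid}(z)\ge^+k$. ∎

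### 4.2 THE SAME DISTRIBUTION SERVES FOR THE BAG

The next lemma contains the standard argument for (1). We include it because [13] states (1) without proof.

**Lemma 4** *With constants independent of the integers $j$ and $s$:*

1. *If $\bar T(z)\le2^j$, then $T(z)\le^\times2^jX(z\mid j)$.*
2. *If $\bar U(z,P)>2^j$, then $U(z,P)\ge^\times2^jX(z\mid j)$. The same holds with $T$ in place of $U$.*
3. *For a fixed computable integer function $a(n)$, $\ X(z\mid j+a(n)+s)\ge^\times X(z\mid j)/(1+|s|)^2$.*

**Proof** For item 1, trim $2^{-j}T$ with respect to the permutation average.

For item 2, consider $\sum_j2^{j-1}X(z\mid j)\mathbf 1\{\bar U(z,P)>2^j\}$. It is lsc and its permutation average is at most $\bar U(z,P)$, so it is a uniform test. The argument for $T$ is the same.

For item 3, note that $\frac14\sum_sX(z\mid j-a(n)-s)/(1+|s|)^2$ is an exchangeability test. ∎

Take $j=\lceil\log\bar T(z)\rceil$ in item 1, and take one less in item 2. Together with item 3 this gives (1). Item 3 also shows that a bounded change in the condition has a bounded effect on $d^{\rm L}_{\rm exch}$, which was used in Corollary 1.

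**Proof of Theorem 1(a)** Round $\delta$ up to an integer, and choose $P$ with $U(z,P)$ within a factor of $2$ of its infimum. By Lemma 3 and item 1 of Lemma 4,
$$U(z,P)\le^\times2^{g(n)}T(z)\le^\times2^{\delta+g(n)}X(z\mid\delta).\tag{4}$$
This is the second inequality of (a).

Suppose that $\bar U(z,P)>2^{\delta+g(n)+s}$ for an integer $s\ge0$. Items 2 and 3 give
$$U(z,P)\ge^\times2^{\delta+g(n)+s}X(z\mid\delta)/(1+s)^2.$$
Since $0<X(z\mid\delta)\le n!$, comparison with (4) gives $2^s/(1+s)^2\le^\times1$. Hence $s$ is bounded, which is the first inequality. ∎

## 5 WHEN NO DISTRIBUTION FITS

We now prove Theorem 1(c). As is common in computability theory, large values will serve as bounds on running times. If a sequence contains a point at which an unbounded function is large, then any distribution that fits the sequence must put some mass on such points. A uniform test can use this mass to decide how long to run a computation.

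### 5.1 CLOCKS

Consider a process, computable uniformly in $n$, with parameters $J\ge1$, $m\ge0$ and a rational $q>0$ computable from $n$. Let
$$O=\{z\in Z^n:d^{\rm ML}_{\rm iid}(z)\ge m\}.$$
This set is effectively open, and $P^n(O)\le2^{-m}$ for all $P$.

The process has at most $J$ stages. At stage $j$ it announces:

- a computable function $h_j:Z\to[0,\infty)$, the *clock*;
- a permutation-invariant effectively open set $G_j\subseteq Z^n$ with $P^n(G_j)\le q$ for all $P$;
- a finite set $F_j\subseteq G_j$ of computable sequences, the *candidates*.

It then waits until the inclusion $F_j\subseteq O$ is verified. Let $\tau_j\le\infty$ be the number of steps it waits. We require that
$$\text{for }i<j,\text{ every }z\in F_j\text{ has a coordinate with }h_i(z_l)>\tau_i.\tag{5}$$

**Lemma 5** *If the process reaches stage $j$ and $\tau_j=\infty$, then some $z\in F_j$ has $d^{\rm ML}_{\rm iid}(z)<m$ and $\inf_Pd^{\rm L}_P(\operatorname{conf}(z))\ge^+-\log q$.*

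**Proof** For each stage $i$ that is reached, put
$$\phi_i(x)=\min\bigl(1,\max(0,h_i(x)-\tau_i+1)\bigr),$$
so that $\phi_i=0$ if $\tau_i=\infty$. These functions are uniformly computable. Indeed, to evaluate $\phi_i(x)$, find an integer $a>h_i(x)+1$ and simulate $a$ steps of waiting. Either we learn $\tau_i$ or we learn that $\phi_i(x)=0$.

Put $\epsilon=q/(4nJ)$. Let $W$ be the set of pairs $(z,P)$ such that, for some stage $k$ that is reached, one of the following holds:

1. $\int\phi_i\,dP>\epsilon$ for all $i<k$, $\ \int\phi_k\,dP<\epsilon$, and $z\in G_k$;
2. $\int\phi_k\,dP<2\epsilon$, and $\phi_k(z_l)>1/2$ for some $l$.

This set is effectively open, uniformly in $n$, and is invariant under permutations of $z$.

Fix $P$. At most one $k$ meets the conditions on $P$ in case 1, so that case has $P^n$-probability at most $q$. By Markov's inequality, case 2 has probability at most $4\epsilon nJ=q$. Therefore $\mathbf 1_W/(2q)$ is a permutation-invariant uniform test.

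Since $\tau_j=\infty$, some $z\in F_j$ is not in $O$. Let $P$ be arbitrary. If $\int\phi_i\,dP>\epsilon$ for all $i<j$, then case 1 holds with $k=j$, because $\phi_j=0$. Otherwise $\int\phi_i\,dP\le\epsilon$ for some $i<j$. By (5), some coordinate of $z$ has $\phi_i(z_l)=1$, so case 2 holds with $k=i$. Thus $(z,P)\in W$ for every $P$. ∎

In the constructions below we repeatedly use the fact that a ball can be computed around a given computable point inside a given effectively open set containing it.

### 5.2 TYPE III

Put
$$N=n^2,\qquad J=\binom Nn,\qquad q=n!/n^n,\qquad m=1.$$
List the $n$-element subsets of $\{1,\dots,N\}$ as $S_1,\dots,S_J$.

The process maintains points $x_1,\dots,x_N$ and pairwise disjoint balls $B_a$ centred at $x_a$. Each new ball $B_a$ will lie inside the previous one. Initially the points are distinct elements of $D_J$; this set is infinite, because some real function is unbounded on it. A point moves at most once per stage, from some $D_k$ to $D_{k-1}$. So at the start of stage $j$ we have $x_a\in D_{k_a}$ with $k_a\ge J-j+1\ge1$.

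At stage $j$, obtain for each $a$ a function that is unbounded on $D_{k_a-1}\cap B_a$, and let $h_j$ be the sum of these functions. Let $F_j$ consist of all orderings of the points $x_a$, $a\in S_j$. Let $G_j$ consist of the sequences with exactly one coordinate in each $B_a$, $a\in S_j$. By the inequality between arithmetic and geometric means,
$$P^n(G_j)=n!\prod_{a\in S_j}P(B_a)\le q.$$

If the wait ends, do the following.

- For $a\in S_j$, keep $x_a$. Shrink these balls $B_a$ so that every sequence with one coordinate in each of them lies in $O$. This is possible because $F_j$ is a finite subset of the open set $O$.
- For $a\notin S_j$, move $x_a$ to a point of $D_{k_a-1}\cap B_a$ at which $h_j>\tau_j$. Replace $B_a$ by a ball around the new point that is contained in $B_a\cap\{h_j>\tau_j\}$.

If $i<j$, then $S_j$ contains some $a\notin S_i$. From stage $i$ onwards, $B_a\subseteq\{h_i>\tau_i\}$. This proves (5).

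Suppose that all $J$ waits end, and let $P$ be uniform on the final points $x_1,\dots,x_N$. Since the balls are nested, every sequence of $n$ distinct final points lies in $O$. Hence
$$P^n(O)\ge1-\binom n2\Big/N>\frac12,$$
which contradicts $P^n(O)\le2^{-m}$.

So some wait never ends. Lemma 5 gives $z$ with $d^{\rm ML}_{\rm iid}(z)=0$ and $\inf_Pd^{\rm L}_P(\operatorname{conf}(z))\ge^+\log(n^n/n!)$. This proves (c) in type III. ∎

### 5.3 TYPE II

Only the escape system of depth $1$ is used here. Put
$$M=\lfloor n/2\rfloor,\qquad J=M+1,\qquad q=\frac{n!}{(n-M)!}\cdot\frac{(n-M)^{n-M}}{n^n}.$$
Let $m$ be the least nonnegative integer with $2^{-m}\le nq/6$.

Fix $x\in D_1$ and distinct points $w_1,\dots,w_M\in D_0\setminus\{x\}$. Choose pairwise disjoint balls $B_0,W_1,\dots,W_M$ centred at $x,w_1,\dots,w_M$. Stage $j$, if it ends, will produce a point $y_j$ and two disjoint balls inside $B_{j-1}$: a ball $Y_j$ centred at $y_j$ and a ball $B_j$ centred at $x$.

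At stage $j$, announce the following.

- The clock $h_j$ is a function unbounded on $D_0\cap B_{j-1}$.
- The set $F_j$ consists of the sequences in which each of the $M$ points $y_1,\dots,y_{j-1},w_j,\dots,w_M$ occurs exactly once and the other $n-M$ coordinates belong to $\{x,w_1,\dots,w_{j-1}\}$.
- The set $G_j$ consists of the sequences with exactly one coordinate in each of $Y_1,\dots,Y_{j-1},W_j,\dots,W_M$ and the other coordinates in $B_{j-1}\cup W_1\cup\dots\cup W_{j-1}$.

The $M+1$ sets in the description of $G_j$ are disjoint. If their $P$-probabilities are $p_1,\dots,p_M,p$, the inequality between the means gives
$$P^n(G_j)=\frac{n!}{(n-M)!}\,p_1\cdots p_M\,p^{n-M}\le q.$$

If the wait ends, find $y_j\in D_0\cap B_{j-1}$ with $h_j(y_j)>\max(\tau_j,h_j(x))$. Then $y_j\ne x$, and (5) holds at all later stages. Choose $Y_j$ and $B_j$ as described above. Make $B_j$ so small that an element of $F_j$ stays in $O$ when its occurrences of $x$ are replaced by arbitrary points of $B_j$.

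Suppose that all $M+1$ waits end. Let $P$ give mass $1/(n+1)$ to each of $w_1,\dots,w_M,y_1,\dots,y_{M+1}$, and give the remaining mass to $x$. This is possible because $2M+1\le n+1$.

Let $A_j$ be the set of sequences from the support of $P$ in which each of $y_1,\dots,y_{j-1},w_j,\dots,w_M$ occurs exactly once and $y_j$ does not occur. The sets $A_j$ are disjoint, since $y_j$ occurs in every element of $A_k$ for $k>j$. The points $y_{j+1},\dots,y_{M+1}$ lie in $B_j$, so $A_j\subseteq O$. Finally,
$$P^n(A_j)=\frac{n!}{(n-M)!}\cdot\frac{(n-M)^{n-M}}{(n+1)^n}=q\Bigl(\frac n{n+1}\Bigr)^n>\frac qe.$$
Thus $P^n(O)>(M+1)q/e>nq/6\ge2^{-m}$, a contradiction.

So some wait never ends, and Lemma 5 gives $z$ with $d^{\rm ML}_{\rm iid}(z)\le m-1$. In particular $m\ge1$, and the minimality of $m$ gives $m-1<\log(6/(nq))$. Therefore
$$\inf_Pd^{\rm L}_P(\operatorname{conf}(z))\ge^+-\log q\ge^+d^{\rm ML}_{\rm iid}(z)+\log n.$$
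This completes the proof of Theorem 1. ∎

## 6 DISCRETE AND GENERAL SAMPLE SPACES

### 6.1 COUNTABLE ALPHABETS

For $Z=\mathbb N$ the distribution can be taken from an explicit finite set. Let $\Gamma_{k,n}$ be the set of distributions on $\{0,\dots,k\}$ whose probabilities are multiples of $1/((k+1)(n+1))$, regarded as finite objects. In this subsection $K$ is prefix complexity, and $Q^n(b)$ is the $Q^n$-probability of observing the bag $b$.

**Theorem 2** *For $z\in\mathbb N^n$, $b=\operatorname{conf}(z)$ and $k=\max_lz_l$,*
$$d^{\rm L}_{\rm iid}(z)=^+\min_{Q\in\Gamma_{k,n}}\bigl(-\log Q^n(z)-K(z\mid n,Q)\bigr),$$
$$d^{\rm L}_{\rm iid}(b)=^+\min_{Q\in\Gamma_{k,n}}\bigl(-\log Q^n(b)-K(b\mid n,Q)\bigr).$$
*The constants do not depend on $k$.*

**Proof** Given $n$ and $Q$, the function $z\mapsto T(z)Q^n(z)$ is an lsc semimeasure. By the coding theorem (Li and Vitányi [6], 1997), it is at most a constant times $2^{-K(z\mid n,Q)}$. This gives $\le^+$ in the first formula.

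For the converse, define lsc functions
$$f_k(z)=\min_{Q\in\Gamma_{k,n}}\frac{2^{-K(z\mid n,Q)}}{Q^n(z)}\quad\text{on }\{0,\dots,k\}^n,$$
with $f_k=0$ elsewhere. Given $P\in\mathcal M(\mathbb N)$, round the numbers $nP(a)/(n+1)$, $a\le k$, up to the grid. Their sum is still at most $1$, so some $Q\in\Gamma_{k,n}$ dominates them. Then $P^n\le eQ^n$ on $\{0,\dots,k\}^n$, and Kraft's inequality gives $\int f_k\,dP^n\le e$.

Apply Lemma 2 with $A=\{0,\dots,k\}$ and $B=\{k\}$, and sum over $k$. It follows that $z\mapsto f_{\max_lz_l}(z)/(5e)$ is an iid test, which gives $\ge^+$.

The second formula is proved in the same way, using $\bar T$ and summing over bags. ∎

Theorem 2 of [13] expresses permutation deficiency through complexity. Together with the theorem above, it does the same for every term of (1) over a countable alphabet. Unlike the binary formula of Vovk [8], the expression for the bag involves a minimization.

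### 6.2 ALL SEPARABLE METRIC SPACES

All the proofs above relativize. Once an oracle is allowed, the three types are exhaustive.

**Theorem 3** *For every non-empty separable metric space $Z$ there is an oracle with the following property. Relative to every oracle that computes it, $Z$ is a computable metric space of type I if its rank is $1$, of type II if its rank is finite and at least $2$, and of type III if its rank is infinite. In particular, relative to these oracles, $d_{\rm iid}=^+\inf_Pd_P$ holds if and only if $Z$ is locally compact.*

**Proof** A single oracle can make the metric and any countable collection of points, open sets, non-empty compact sets and continuous functions uniformly computable. So it suffices to construct the required objects topologically.

A locally compact separable metric space carries a continuous nonnegative function with compact sublevel sets. One can take the reciprocal of the distance to the added point in a metrization of the one-point compactification. This settles rank $1$.

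Suppose that the rank $s$ is finite. For $k<s$, the set $Y_k=Z_k\setminus Z_{k+1}$ is locally compact and is closed in the open set $Z\setminus Z_{k+1}$. Take a function $h_k$ on $Y_k$ as in the previous paragraph. By Tietze's theorem, extend it continuously to $Z\setminus Z_{k+1}$. The non-empty sets among
$$C_{k,i}=\{x\in Y_k:i\le h_k(x)\le i+1\},\qquad i\ge0,$$
are compact and cover $Z$. They lie in the open sets $V_{k,i}=\{x\notin Z_{k+1}:i-1<h_k(x)<i+2\}$, and no point belongs to more than $3s$ of these.

It remains to construct the escape systems. Whenever $Z_k\ne\emptyset$, let $D_k$ be a dense sequence in $Z_k$. Let $k\ge1$, $x\in D_k$ and $\eta>0$. The intersection of $Z_{k-1}$ with the closed ball of radius $\eta/2$ around $x$ is closed and, by the definition of $Z_k$, is not compact. It therefore contains an infinite closed discrete subset of $Z$. Tietze's theorem gives a continuous nonnegative function on $Z$ that is unbounded on this subset. By density, the function is unbounded on $D_{k-1}\cap B(x,\eta)$.

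Only countably many such functions are needed. They form an escape system of depth $1$ when the rank is at least $2$, and of infinite depth when the rank is infinite. The last assertion follows from Corollary 2. ∎

## 7 CONCLUSION

On effectively locally compact sample spaces, the decomposition of iid deficiency is always realized by one distribution, and the two meanings of "looks iid" agree. On spaces of types II and III they differ, in the worst case, by $\log n$ and by $n\log e-\frac12\log n$ respectively, to within additive constants. Thus arguments that start from small iid deficiency and choose a distribution for the data are justified for features in $\mathbb R^d$, but not for arbitrary features in Hilbert space.

Two questions are not addressed here:

- Which gaps can occur, without an oracle, on computable metric spaces that have none of the three effective structures?
- Is there a similar classification for the stationarity model?

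## References

[1] L Bienvenu, P Gács, M Hoyrup, C Rojas, and A Shen. Algorithmic tests and randomness with respect to a class of measures. *Proceedings of the Steklov Institute of Mathematics*, 274, 2011. arXiv:1103.1529.

[2] J Canel. A randomness test formalism for neutral measures and beyond. arXiv:2609.28742, 2026.

[3] P Gács. Uniform test of algorithmic randomness over a general space. *Theoretical Computer Science*, 341:91–137, 2005.

[4] M Hoyrup and C Rojas. Computability of probability measures and Martin-Löf randomness over metric spaces. *Information and Computation*, 207:830–847, 2009.

[5] L A Levin. On the notion of a random sequence. *Soviet Mathematics Doklady*, 14:1413–1416, 1973.

[6] M Li and P Vitányi. *An introduction to Kolmogorov complexity and its applications.* Springer, New York, 2nd edition, 1997.

[7] I Nouretdinov, V V'yugin, and A Gammerman. Transductive Confidence Machine is universal. In *Algorithmic Learning Theory*, 2003.

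[8] V Vovk. On the concept of the Bernoulli property. *Russian Mathematical Surveys*, 41:247–248, 1986. New translation with proofs: arXiv:1612.08859.

[9] V Vovk. Non-algorithmic theory of randomness. arXiv:1910.00585, 2019.

[10] V Vovk. Randomness, exchangeability, and conformal prediction. arXiv:2501.11689, 2025.

[11] V Vovk. Universality of conformal prediction under the assumption of randomness. arXiv:2502.19254, 2025.

[12] V Vovk. Exchangeability and randomness for infinite and finite sequences. arXiv:2512.22162, 2025.

[13] V Vovk, A Gammerman, and C Saunders. Machine-learning applications of algorithmic randomness. In *Proceedings of the Sixteenth International Conference on Machine Learning*, 1999.
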